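# One-Step Superlinear Convergence of a Filter Line Search BFGS Method under the Mangasarian–Fromovitz Condition and Second Order Sufficiency at One Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a filter line search SQP method for nonlinear programming that uses only first derivatives, convex subproblems and one positive definite BFGS matrix. Suppose that an accumulation point of the iterates satisfies the Mangasarian–Fromovitz constraint qualification, that the second order sufficient condition holds there for at least one Lagrange multiplier, and that the second derivatives are Lipschitz continuous nearby. Then the whole sequence converges, the full step with a second order correction is eventually always accepted, and the primal iterates converge one-step Q-superlinearly.

The initial positive definite matrix and the initial multiplier estimate are arbitrary. We assume nothing about the later matrices, and we need neither strict complementarity nor uniqueness of the multipliers. The main device is a least change update that selects the matrix, the multiplier and an augmentation parameter together. An elastic reformulation with a sufficiently large weight extends the result to problems with equality constraints and no constraint qualification.

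**Keywords** nonlinear programming, local convergence, filter, line search, SQP, BFGS update, degenerate constraints.

## 1 Introduction

We study the rate of convergence of filter line search methods for the Nonlinear Programming (NLP) problem

$$P\begin{cases}\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\ \text{subject to} & c_i(x)\le 0,\quad i=1,\dots,m,\end{cases}$$

where $f$ and $c$ are twice continuously differentiable but only their values and first derivatives are available.

Filters were introduced by Fletcher and Leyffer [13]. Their fast local convergence was analysed by Ulbrich [22], Wächter and Biegler [23] and Chin [7]. Our starting point is the last of these, which uses sequential quadratic programming (SQP) with second order correction (SOC) steps that point into the feasible region.

The main results of [7], Theorems 1 and 2, state that the corrected step is eventually acceptable and that convergence is two-step superlinear. The setting is a solution satisfying the strict Mangasarian–Fromovitz condition, so that the multiplier is unique, and the second order sufficient condition (SOSC). The Hessian approximations are assumed to be bounded, to be uniformly positive on critical directions, and to converge to a matrix with the correct two-sided projection. The construction of suitable matrices is left open.

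For equality constraints with independent gradients, much is known about such constructions. Powell [18] proved R-superlinear convergence for his damped BFGS update, assuming convergence of the iterates and bounds on the matrices. Tapia [21] obtained local Q-superlinear convergence with secant updates based on the augmented Lagrangian. Byrd, Tapia and Zhang [6] showed that a method of this kind is R-superlinear whenever it converges, without assumptions on the matrices. Byrd and Nocedal [5] analysed reduced Hessian BFGS methods with an arbitrary positive definite initial matrix. Reduced Hessian information alone does not guarantee a one-step rate (Yuan [25]).

For nonunique multipliers the standard tool is stabilized SQP. It converges superlinearly under SOSC alone when started near a primal-dual solution at which SOSC holds (Fernández and Solodov [11]). It has been globalized with a merit function by Gill, Kungurtsev and Robinson [15] and with a filter by Shen, Zhang and Liu [20]. The quasi-Newton result closest to ours is that of Fernández [10], who updates the matrix in stabilized SQP by minimizing a Bregman distance.

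The rates in these results require the multiplier estimates to come close to a multiplier satisfying SOSC, and they concern the primal-dual sequence. Wu, Wang and Hu [24] recently showed that the primal sequence of stabilized SQP need not be Q-superlinear. They restore the primal rate with a local method that uses exact Hessians.

We improve the main results of [7] in four respects.

1. All hypotheses on the Hessian approximations are removed. The matrices come from the BFGS formula, starting from any positive definite matrix.
2. The rate is one-step Q-superlinear, with square summable error ratios.
3. The ordinary Mangasarian–Fromovitz constraint qualification (MFCQ) suffices, and SOSC is needed for only one multiplier. The algorithm needs no estimate of that multiplier, and SOSC may fail for others.
4. Feasibility of the subproblems and absence of feasibility restoration near the solution are proved rather than assumed.

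We require Lipschitz second derivatives near the solution. We know of no earlier result that gives Q-superlinear convergence of a BFGS method under the hypotheses in item 3, with arbitrary initial matrix and multiplier.

These gains are obtained for a modified algorithm. It keeps a filter on the objective and the constraint violation, and it keeps the inward correction and search arc of [7], which go back to Panier and Tits [17]. It adds a predictor subproblem that estimates the active set and provides a fallback direction, in the spirit of Chin and Fletcher [8].

The principal new ingredient is the update. Fletcher [12] characterized the BFGS formula as a projection onto the matrices satisfying the secant equation. Tapia's augmented secant equation is affine in the matrix, the multiplier and the augmentation parameter jointly, so we project in all three. One good multiplier then suffices to control the updates, although it is never computed.

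Section 2 states the algorithm and shows that it has the usual global convergence property of filter methods. Section 3 contains the local analysis.

We write $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$, and derivatives of $\mathcal L$ are taken with respect to $x$. The columns of $\nabla c(x)$ are the constraint gradients. The constraint violation is $h(x)=\sum_i\max\{0,c_i(x)\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm, and $W\succ0$ means that $W$ is symmetric positive definite.

## 2 The Filter Line Search Algorithm

An iteration begins with the predictor subproblem

$$QP_0(x_k)\begin{cases}\underset{p}{\text{minimize}} & \nabla f(x_k)^Tp+\tfrac12\|p\|^2\\ \text{subject to} & c(x_k)+\nabla c(x_k)^Tp\le0.\end{cases}$$

We call it *compatible* if it is feasible and its solution $p_k$ satisfies $\|p_k\|\le1+\|\nabla f(x_k)\|$. This always holds when $x_k$ is feasible, because $p_k$ is then the projection of $-\nabla f(x_k)$ onto a convex set containing zero. If $\mu_k\ge0$ is a multiplier of the subproblem, its Karush–Kuhn–Tucker (KKT) conditions give

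$$\nabla\mathcal L(x_k,\mu_k)=-p_k,\qquad \Delta l_k:=-\nabla f(x_k)^Tp_k=\|p_k\|^2-\mu_k^Tc(x_k).\tag{2.1}$$

In particular $p_k=0$ exactly when $x_k$ is a KKT point of $P$.

As in Facchinei, Fischer and Kanzow [9], we estimate the active set using a fractional power of a residual. Put

$$r_k=\max\{\|p_k\|,\|p_k\|^{3/4}\},\qquad I_k=\{i: c_i(x_k)+\nabla c_i(x_k)^Tp_k\ge-r_k\},$$

and let $A_k$ have the columns $\nabla c_i(x_k)$, $i\in I_k$. The admissible multiplier estimates form the closed convex set

$$\Lambda_k=\{\lambda\in\mathbb R^m:\ \lambda_i=0\text{ for }i\notin I_k,\ \ \|\nabla\mathcal L(x_k,\lambda)\|\le r_k\}.$$

This set contains $\mu_k$. No sign restriction is imposed on its elements.

We next describe the update. For $k\ge1$ let $s_{k-1}=x_k-x_{k-1}$ and

$$y_k(\lambda,\rho)=\nabla\mathcal L(x_k,\lambda)-\nabla\mathcal L(x_{k-1},\lambda)+\rho A_kA_k^Ts_{k-1}.$$

For $W,V\succ0$ let $D(W,V)=\operatorname{tr}(V^{-1}W)-\ln\det(V^{-1}W)-n$. The triple $(W_k,\lambda_k,\rho_k)$ is the solution of

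$$U_k\begin{cases}\underset{W,\lambda,\rho}{\text{minimize}} & D(W,W_{k-1})+\|\lambda-\lambda_{k-1}\|^2+(\rho-\rho_{k-1})^2\\ \text{subject to} & Ws_{k-1}=y_k(\lambda,\rho),\quad W\succ0,\quad\lambda\in\Lambda_k,\quad\rho\ge0.\end{cases}$$

The objective is strictly convex with compact level sets, so a unique solution exists whenever $U_k$ is feasible.

No optimization over matrices is needed in practice. Write $s=s_{k-1}$ and fix $y$ with $s^Ty>0$. By Fletcher [12], the minimizer of $D(W,W_{k-1})$ subject to $W\succ0$ and $Ws=y$ is the BFGS matrix

$$W=W_{k-1}-\frac{W_{k-1}ss^TW_{k-1}}{s^TW_{k-1}s}+\frac{yy^T}{s^Ty},\tag{2.2}$$

for which

$$D(W,W_{k-1})=\frac{y^TW_{k-1}^{-1}y}{s^Ty}-\ln\frac{s^Ty}{s^TW_{k-1}s}-1 .$$

Thus $U_k$ reduces to a convex problem in $(\lambda,\rho)$, followed by (2.2) with $y=y_k(\lambda_k,\rho_k)$. It requires no further evaluations of the problem functions.

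The quasi-Newton step $d_k$ solves the strictly convex subproblem

$$QP(x_k)\begin{cases}\underset{d}{\text{minimize}} & \nabla\mathcal L(x_k,\lambda_k)^Td+\tfrac12d^TW_kd\\ \text{subject to} & c(x_k)+\nabla c(x_k)^Td\le0,\\ & c_i(x_k)+\nabla c_i(x_k)^Td\ge-r_k\|p_k\|,\quad i\in I_k.\end{cases}$$

The estimated active constraints are held in a thin slab. Imposing them as equations could be inconsistent when their gradients are dependent at the solution.

For $v=d_k$ or $v=p_k$, put $\ell=\max\{\|v\|,\|p_k\|\}$. The correction $\tilde v$ is any solution of the linear program

$$LP(x_k,v)\begin{cases}\underset{g}{\text{minimize}} & \nabla f(x_k)^Tg\\ \text{subject to} & c_i(x_k+v)+\nabla c_i(x_k)^Tg\le-\ell^{\nu},\quad i=1,\dots,m,\\ & \|g\|_\infty\le\ell^{3/2},\end{cases}$$

where $\nu\in(2,\tfrac52)$. If this program is infeasible we set $\tilde v=0$.

The filter is a list of pairs $(h(x_j),f(x_j))$, used with the slanting envelope of [8, 14]. Fix $\beta,\gamma\in(0,1)$.

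**Definition 2.1** A point $x$ is *acceptable* if, for every pair in the filter,
$$h(x)<\beta h(x_j)\quad\text{or}\quad f(x)+\gamma h(x)<f(x_j).$$

**Definition 2.2** Iteration $k$ is *f-type* if $QP_0(x_k)$ is compatible, $\Delta l_k>0$ and $h(x_k)\le(\Delta l_k)^2$. Otherwise it is *h-type*.

Only f-type iterations are required to reduce $f$. In [7] a reduction is required whenever the linear model predicts one, and that rule can reject a perfect step. For example, minimize $\xi_1^2-\xi_2$ subject to $\xi_2\le0$. The step from $(a,\tfrac32a^2)$ to the solution predicts a reduction of $a^2/2$ but increases $f$. We therefore use a switching condition of the kind found in [14, 23].

**Filter Line Search BFGS Algorithm**

Choose $x_0$, $W_0\succ0$, $\lambda_0\in\mathbb R^m$, $\rho_0\ge0$ and $\sigma,t,\alpha_{\min}\in(0,1)$. Start with an empty filter, $\eta_0=1$ and $k=0$. The quantities $W,\lambda,\rho,\eta$ keep their previous values unless a step changes them.

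**Step 1** Solve $QP_0(x_k)$. If $p_k=0$, STOP.

**Step 2** If the iteration is h-type, add $(h(x_k),f(x_k))$ to the filter. If $QP_0(x_k)$ is incompatible, go to Step 6.

**Step 3** If $k\ge1$, obtain $(W_k,\lambda_k,\rho_k)$ from $U_k$, or set $\lambda_k=\mu_k$ if $U_k$ is infeasible.

**Step 4** If $QP(x_k)$ is infeasible or $\|d_k\|>r_k$, go to Step 5. Otherwise form $\hat x_k=x_k+d_k+\tilde d_k$. If $\hat x_k$ is acceptable and, in an f-type iteration, also satisfies
$$f(x_k)-f(\hat x_k)\ge\tfrac12\sigma\eta_k\Delta l_k,\tag{2.3}$$
set $x_{k+1}=\hat x_k$ and go to Step 7.

**Step 5** Let $x_k(\alpha)=x_k+\alpha p_k+\alpha^2\tilde p_k$. Try $\alpha=1,t,t^2,\dots$ until $x_k(\alpha)$ is acceptable and, in an f-type iteration, also satisfies
$$f(x_k)-f(x_k(\alpha))\ge\sigma\alpha\Delta l_k.\tag{2.4}$$
In an h-type iteration, abandon the search and go to Step 6 once $\alpha<\alpha_{\min}$. On success set $\alpha_k=\alpha$ and $x_{k+1}=x_k(\alpha_k)$, and in an f-type iteration set $\eta_{k+1}=\min\{\eta_k,\alpha_k\}$. Go to Step 7.

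**Step 6** Use a feasibility restoration phase to find an acceptable point $x_{k+1}$.

**Step 7** Set $k:=k+1$ and go to Step 1.

By (2.1), an iteration at a feasible non-KKT point is f-type. Hence every filter entry has $h(x_j)>0$. Moreover, $x_k$ is acceptable at the start of iteration $k$. This gives two facts that we use repeatedly:

- (F1) Every feasible point is acceptable.
- (F2) In an f-type iteration, every $x$ with $h(x)\le h(x_k)$ and $f(x)\le f(x_k)$ is acceptable.

The search in Step 5 is finite in an f-type iteration, since the acceptable set is open and $\Delta l_k>0$.

The following global result has the same form as that of [14], and its proof follows the same pattern. Recall that MFCQ holds at a feasible point if some vector has a negative inner product with every active constraint gradient.

**Proposition 1** *Suppose that the restoration phase always succeeds and that the iterates are bounded. Then the algorithm either stops at a KKT point or has a feasible accumulation point which is a KKT point or violates MFCQ.*

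**Proof** Let $\bar x$ be a feasible non-KKT point satisfying MFCQ. The constraints of $QP_0(\bar x)$ have a strictly feasible point, so the solution of $QP_0(x)$ exists near $\bar x$ and is continuous at $\bar x$. By (2.1), iterations near $\bar x$ are therefore f-type, with $\Delta l_k$ bounded away from zero. For an infinite run it thus suffices to find a feasible limit of h-type iterates, or a feasible limit of iterates with $\Delta l_k\to0$.

Suppose there are infinitely many h-type iterates, and take a subsequence of them converging to some $\bar x$. Each is acceptable to the pair of its predecessor in the subsequence. In the limit, $h(\bar x)\le\beta h(\bar x)$ or $\gamma h(\bar x)\le0$. Hence $\bar x$ is feasible.

Otherwise the filter is eventually fixed and all iterations are f-type. Suppose that $\Delta l_k\ge\varepsilon>0$ for all large $k$. The vectors $p_k$ and $\tilde p_k$ are bounded, so for some $C>0$ and all $\alpha\in[0,1]$,
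$$f(x_k(\alpha))\le f(x_k)-\alpha\Delta l_k+C\alpha^2,\qquad h(x_k(\alpha))\le(1-\alpha)h(x_k)+C\alpha^2.$$
Choose $\tau>0$ smaller than $\beta h(x_j)$ for every filter entry. If $C\alpha\le\min\{\tau,(1-\sigma)\varepsilon\}$, then (2.4) holds and $h(x_k(\alpha))\le\max\{h(x_k),\tau\}$, so $x_k(\alpha)$ is acceptable.

It follows that the step sizes $\alpha_k$, and hence the $\eta_k$, are bounded away from zero. Then $f$ falls by a fixed amount at every late iteration, which is impossible. So $\Delta l_k\to0$ along a subsequence, and along it $h(x_k)\le(\Delta l_k)^2\to0$.

q.e.d

## 3 Local Convergence

Let $x^\infty$ be a feasible point, with $f^\infty=f(x^\infty)$ and active set $I=\{i:c_i(x^\infty)=0\}$. Let $A$ have the columns $\nabla c_i(x^\infty)$, $i\in I$, and put $H(\lambda)=\nabla^2\mathcal L(x^\infty,\lambda)$. Our assumptions concern only the problem.

**Standard Assumptions**

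**(A1)** The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^\infty$.

**(A2)** MFCQ holds, that is, $A^Tw<0$ for some $w$.

**(A3)** For some $\kappa>0$, we have $f(x)\ge f^\infty+\kappa\|x-x^\infty\|^2$ at all feasible $x$ near $x^\infty$.

**(A4)** There is a vector $\lambda^\circ\in\mathbb R^m$, vanishing outside $I$, such that $\nabla\mathcal L(x^\infty,\lambda^\circ)=0$ and $H(\lambda^\circ)$ is positive definite on the null space of $A^T$.

**Remark** SOSC holds for a Lagrange multiplier $\lambda$ if
$$v^TH(\lambda)v>0\quad\text{for all }v\ne0\text{ with }\nabla f(x^\infty)^Tv\le0,\ A^Tv\le0.$$
If this is true for one multiplier, then (A4) is immediate and (A3) is the classical quadratic growth conclusion [4]. The standard assumptions therefore hold in the setting of [7]. By Finsler's lemma, the definiteness in (A4) is equivalent to the existence of $\rho^\circ\ge0$ with
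$$G^\circ:=H(\lambda^\circ)+\rho^\circ AA^T\succ0.\tag{3.1}$$

For an example outside the setting of [7], minimize $\xi_2$ subject to $\xi_1^2-\xi_2\le0$ and $-\xi_1^2-\xi_2\le0$. The multipliers at the origin are $(a,1-a)$ with $0\le a\le1$, and the reduced Hessian is $4a-2$. The standard assumptions hold, although SOSC fails for every $a\le\frac12$.

We write $u_k=x_k-x^\infty$ and $e_k=\|u_k\|$, and we scale $w$ so that
$$\nabla c_i(x)^Tw\le-1\qquad\text{for }i\in I\text{ and }x\text{ near }x^\infty.\tag{3.2}$$
By (A2) and (A3), $x^\infty$ is a KKT point, so the algorithm stops if $e_k=0$. We only consider iterates with $e_k>0$.

The letter $C$ denotes positive constants that may change from line to line. In Lemmas 1–3, all constants and neighbourhoods depend only on the problem and the fixed parameters. In particular they do not depend on the filter or on $W_k,\lambda_k,\rho_k,\eta_k$. Within proofs we drop the index $k$ when convenient.

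The algorithm uses no penalty function, but one is useful in the analysis.

**Lemma 1** *Under the standard assumptions there is $\pi>0$ such that, near $x^\infty$,*
$$\phi(x):=f(x)-f^\infty+\pi h(x)\ge\tfrac12\kappa\|x-x^\infty\|^2.$$

**Proof** By (3.2), the point $x'=x+h(x)w$ is feasible. We have $f(x)\ge f(x')-Ch(x)$ and $\|x'-x^\infty\|^2\ge\frac12\|x-x^\infty\|^2-h(x)^2\|w\|^2$. Apply (A3) at $x'$.

q.e.d

The next lemma shows that the predictor measures the distance to the solution. Closely related estimates were obtained by Anitescu [1]. We use Hoffman's bound [16]: the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times its residual.

**Lemma 2** *Under the standard assumptions, the following hold for $x_k$ sufficiently close to $x^\infty$.*

*(i) $QP_0(x_k)$ is compatible, $C^{-1}e_k\le\|p_k\|\le Ce_k$, and $|f(x_k)-f^\infty-\Delta l_k|\le Ce_k^2$.*

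*(ii) If the iteration is f-type, then $e_k^2+\phi(x_k)\le C\Delta l_k$.*

*(iii) $I_k=I$ and $\lambda^\circ\in\Lambda_k$. For a fixed constant $K$, the vector $d_k'=-u_k+Ke_k^2w$ is feasible for $QP(x_k)$.*

**Proof** For $i\in I$, Taylor's theorem gives $c_i(x)-\nabla c_i(x)^Tu=O(e^2)$. By (3.2), for $K$ large enough,
$$-Ce^2\le c_i(x)+\nabla c_i(x)^Td'\le0,\qquad i\in I.\tag{3.3}$$
The other linearized constraints are slack at $d'$, so $d'$ is feasible for $QP_0(x)$.

Fix a Lagrange multiplier $\bar\lambda\ge0$ at $x^\infty$. Since $\nabla\mathcal L(x,\bar\lambda)=O(e)$, feasibility of $p$ and (3.3) give
$$\nabla f(x)^Tp\ge\bar\lambda^Tc(x)-Ce\|p\|,\qquad\nabla f(x)^Td'\le\bar\lambda^Tc(x)+Ce^2.$$
Comparing the objective values of $p$ and $d'$ yields $\|p\|^2\le Ce\|p\|+Ce^2$. Hence $\|p\|\le Ce$, and the subproblem is compatible.

For the lower bound, let $S$ be the support of the predictor multiplier $\mu$. Since $p$ is small, $S\subseteq I$. Multiplying the first equation of (2.1) by $w^T$ and using (3.2) shows that $\|\mu\|\le C$. Consequently $\nabla\mathcal L(x^\infty,\mu)=O(e)$.

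Thus $-\nabla f(x^\infty)$ is within $O(e)$ of the closed cone generated by $\nabla c_i(x^\infty)$, $i\in S$. There are only finitely many such cones, so for small $e$ it belongs to this one. Hoffman's bound now provides a Lagrange multiplier $\lambda$ at $x^\infty$, supported in $S$, with $\|\lambda-\mu\|\le Ce$.

Put $v=u+p$, so that $v=O(e)$. Feasibility and complementarity in $QP_0(x)$ give $h(x+p)=O(\|p\|^2)$ and $c_i(x+p)=O(\|p\|^2)$ for $i\in S$. In particular $\nabla c_i(x^\infty)^Tv=O(e^2)$ for $i\in S$. By (2.1) we have $\nabla\mathcal L(x+p,\mu)=O(\|p\|)$, while expansion at $x^\infty$ gives
$$\nabla\mathcal L(x+p,\mu)=H(\lambda)v+\nabla c(x^\infty)(\mu-\lambda)+O(e^2).$$
Multiplying by $v^T$, and recalling that $\mu-\lambda$ is supported in $S$, we obtain $v^TH(\lambda)v=O(e\|p\|+e^3)$. Therefore
$$f(x+p)-f^\infty=\tfrac12v^TH(\lambda)v-\lambda^Tc(x+p)+O(e^3)=O(e\|p\|+e^3).\tag{3.4}$$
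Lemma 1 at $x+p$ now gives
$$e^2\le2\|v\|^2+2\|p\|^2\le C(e\|p\|+e^3),$$
so $e\le C\|p\|$ for small $e$. The last claim of (i) follows from (3.4) and $f(x+p)=f(x)-\Delta l+O(\|p\|^2)$.

In an f-type iteration, (2.1) gives $\|p\|^2\le\Delta l+Ch(x)\le\Delta l+C(\Delta l)^2$. As $\Delta l=O(e)$, this implies $e^2\le C\Delta l$. By (i), $\phi(x)\le\Delta l+Ce^2+\pi(\Delta l)^2\le C\Delta l$, which proves (ii).

By (i), $r_k$ is of exact order $e^{3/4}$. The quantity $c_i(x)+\nabla c_i(x)^Tp$ is $O(e)$ for $i\in I$ and is bounded above by a negative constant for $i\notin I$. Hence $I_k=I$. Also $\nabla\mathcal L(x,\lambda^\circ)=O(e)$, so $\lambda^\circ\in\Lambda_k$. Finally, the slab width $r_k\|p\|$ is of exact order $e^{7/4}$, so (3.3) shows that $d'$ is feasible for $QP(x)$.

q.e.d

We next verify that the correction keeps the constraint violation under control along the whole arc.

**Lemma 3** *Let the standard assumptions be satisfied, with $x_k$ sufficiently close to $x^\infty$. Suppose that $c(x_k)+\nabla c(x_k)^Tv\le0$ and $\|v\|\le r_k$. Then $LP(x_k,v)$ is feasible, $\nabla f(x_k)^T\tilde v\le C\ell^2$, and*
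$$h(x_k+\alpha v+\alpha^2\tilde v)\le(1-\alpha)h(x_k),\qquad0\le\alpha\le1.$$

**Proof** We have $\ell\le r_k\le Ce^{3/4}$, so constraints outside $I$ are slack throughout. For $i\in I$ we have $c_i(x+v)\le C\ell^2$. By (3.2), a sufficiently large fixed multiple of $\ell^2w$ is feasible for the linear program. This proves the first two assertions.

For $i\in I$, expand $c_i(x+\alpha v+\alpha^2\tilde v)$ and $c_i(x+v)$ to second order at $x$, and eliminate the common term $v^T\nabla^2c_i(x)v$. Using (A1) and $\tilde v=O(\ell^{3/2})$, we find
$$\begin{aligned}c_i(x+\alpha v+\alpha^2\tilde v)={}&(1-\alpha)c_i(x)+\alpha(1-\alpha)\big[c_i(x)+\nabla c_i(x)^Tv\big]\\&+\alpha^2\big[c_i(x+v)+\nabla c_i(x)^T\tilde v\big]+O(\alpha^2\ell^{5/2}).\end{aligned}$$
The first bracket is nonpositive and the second is at most $-\ell^\nu$. Since $\nu<\frac52$, the right side is at most $(1-\alpha)c_i(x)$ for small $\ell$.

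q.e.d

These estimates already force convergence, whatever the matrices and multiplier estimates may be.

**Lemma 4** *Under the standard assumptions, $x^\infty$ has a neighbourhood $\mathcal N^\infty$, depending only on the problem and the fixed parameters, with the following property. Once an iterate lies in $\mathcal N^\infty$, restoration is never invoked again and at most one further h-type iteration occurs. Either the algorithm stops at $x^\infty$, or $x_k\to x^\infty$ and there are $q\in(0,1)$ and $\eta>0$ such that, for all large $k$,*
$$\phi(x_{k+1})\le q^2\phi(x_k),\qquad h(x_{k+1})\le h(x_k),\qquad\eta_k=\eta.$$
*In the latter case $\sum_ke_k<\infty$.*

**Proof** Take an open ball $B$ about $x^\infty$ in which Lemmas 1–3 apply, and let $x_k\in B$. By Lemma 3, the point $x_k(1)$ is feasible, and so is $\hat x_k$ whenever it is formed. By (F1), an h-type iteration therefore ends at a feasible point without restoration.

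Now consider an f-type iteration. Lemma 3 with $v=p_k$ gives
$$f(x_k(\alpha))\le f(x_k)-\alpha\Delta l_k+C\alpha^2\|p_k\|^2.\tag{3.5}$$
Since $\|p_k\|^2\le C\Delta l_k$ by Lemma 2, condition (2.4) holds for all $\alpha$ below a positive constant. By Lemma 3 and (F2), any $\alpha$ satisfying (2.4) gives an acceptable point. Hence Step 5, if it is reached, returns $\alpha_k\ge\bar\alpha$ for a constant $\bar\alpha>0$. Whether the iteration ends in Step 4 or Step 5, Lemma 2(ii) yields
$$h(x_{k+1})\le h(x_k),\qquad\phi(x_{k+1})\le\big(1-C^{-1}\min\{\eta_k,\bar\alpha\}\big)\phi(x_k).\tag{3.6}$$

For either type of iteration, $\|x_{k+1}-x_k\|\le Ce_k^{3/4}$. By Lemma 1, the neighbourhoods $B_a=\{x\in B:\phi(x)<a\}$ shrink to $x^\infty$ as $a\downarrow0$. Choose $a>0$ so that every step from $B_a$ ends in $B$. Then choose $b\in(0,a]$ so that every step from $B_b$ ends in $B_a$, and set $\mathcal N^\infty=B_b$.

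By (3.6), f-type iterations leave both $B_a$ and $B_b$ invariant. After entry into $B_b$, the first h-type iteration, if there is one, ends at a feasible point of $B_a$. From then on the iterates are feasible, the iterations are f-type, and the iterates stay in $B_a$.

The numbers $\eta_k$ are nonincreasing powers of $t$. They are bounded below by the smaller of $\bar\alpha$ and their value on entry, so they are eventually constant. The remaining claims follow from (3.6) and Lemma 1. By Lemma 2(i), the only point of $B$ at which the algorithm can stop is $x^\infty$.

q.e.d

In Lemmas 5–8 we suppose that the standard assumptions hold and that an infinite run enters $\mathcal N^\infty$. Constants may now depend on the run, but not on $k$. The next lemma is where the joint update is used. Define
$$E_k=W_k-H(\lambda_k)-\rho_kAA^T.$$

**Lemma 5** *For all large $k$, problem $U_k$ is feasible. The sequences $W_k$, $W_k^{-1}$, $\lambda_k$ and $\rho_k$ are bounded, and*
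$$\sum_k\|E_{k+1}-E_k\|^2<\infty.\tag{3.7}$$
*Moreover, for all large $k$,*
$$\|E_{k+1}s_k\|\le C(e_k+e_{k+1})^2.\tag{3.8}$$

**Proof** For large $k$ define
$$G_k=\int_0^1\nabla^2\mathcal L(x_{k-1}+\xi s_{k-1},\lambda^\circ)\,d\xi+\rho^\circ A_kA_k^T.$$
Then $G_ks_{k-1}=y_k(\lambda^\circ,\rho^\circ)$ and $\|G_k-G^\circ\|\le C(e_{k-1}+e_k)$. By (3.1), the matrices $G_k$ are eventually uniformly positive definite. With Lemma 2(iii), this shows that $Z_k^\circ=(G_k,\lambda^\circ,\rho^\circ)$ is feasible for $U_k$. By Lemma 4, the numbers $\varepsilon_k=\|G_k-G_{k-1}\|$ are summable.

For a triple $Z=(W,\lambda,\rho)$ put $\psi(Z)=-\ln\det W+\|\lambda\|^2+\rho^2$. Its Bregman distance is
$$\mathcal B(Z,Z')=\psi(Z)-\psi(Z')-\langle\nabla\psi(Z'),Z-Z'\rangle,$$
where the trace inner product is used for matrices. With $Z_k=(W_k,\lambda_k,\rho_k)$, the objective of $U_k$ is exactly $\mathcal B(\cdot,Z_{k-1})$. Optimality of $Z_k$ over a convex set containing $Z_k^\circ$ gives
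$$\begin{aligned}&\mathcal B(Z_k^\circ,Z_{k-1})-\mathcal B(Z_k^\circ,Z_k)-\mathcal B(Z_k,Z_{k-1})\\&\qquad=\langle\nabla\psi(Z_k)-\nabla\psi(Z_{k-1}),Z_k^\circ-Z_k\rangle\ge0.\end{aligned}\tag{3.9}$$

Let $V_k=\mathcal B(Z_k^\circ,Z_k)\ge0$. Applying $\xi\le2(\xi-\ln\xi)$ to the eigenvalues of $W_k^{-1}G_k$ gives $\operatorname{tr}(W_k^{-1}G_k)\le2(V_k+n)$, and hence $\operatorname{tr}W_k^{-1}\le C(1+V_k)$. It follows that
$$\begin{aligned}\mathcal B(Z_k^\circ,Z_{k-1})-V_{k-1}&=\operatorname{tr}\big(W_{k-1}^{-1}(G_k-G_{k-1})\big)-\ln\det G_k+\ln\det G_{k-1}\\&\le C\varepsilon_k(1+V_{k-1}).\end{aligned}$$
Combining this with (3.9), we obtain
$$V_k+\mathcal B(Z_k,Z_{k-1})\le V_{k-1}+C\varepsilon_k(1+V_{k-1}).$$
Since $\sum\varepsilon_k<\infty$, the sequence $V_k$ is bounded. Summing the inequality then gives $\sum\mathcal B(Z_k,Z_{k-1})<\infty$.

The bound on $V_k$ bounds $\lambda_k$ and $\rho_k$, and it confines the eigenvalues of $W_k^{-1}G_k$ to a compact subset of $(0,\infty)$. Thus $W_k$ and $W_k^{-1}$ are bounded. The triples $Z_k$ therefore lie in a compact convex set on which $\psi$ is strongly convex, so their successive differences are square summable. As $E_k$ is an affine function of $Z_k$, this proves (3.7).

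Finally, the secant equation and (A1) give
$$W_{k+1}s_k=y_{k+1}(\lambda_{k+1},\rho_{k+1})=\big(H(\lambda_{k+1})+\rho_{k+1}AA^T\big)s_k+O\big((e_k+e_{k+1})\|s_k\|\big),$$
which implies (3.8).

q.e.d

Lemma 5 does not assert that $\lambda_k$ approaches $\lambda^\circ$, or that $H(\lambda_k)$ is positive definite on the null space of $A^T$. The following estimate avoids both questions by using the curvature of $W_k$ itself.

**Lemma 6** *For all large $k$, the point $\hat x_k$ is formed in Step 4, is feasible, and satisfies*
$$\|\hat x_k-x^\infty\|\le C\big(\|E_ku_k\|+e_k^{5/4}\big),\qquad f(\hat x_k)-f^\infty\le C\big(\|E_ku_k\|^2+e_k^\nu\big).$$

**Proof** Let $\Pi$ be the orthogonal projector onto the range of $A$, so that $\|\Pi v\|\le C\|A^Tv\|$ for every $v$. By Lemma 2(iii), the solution $d$ of $QP(x_k)$ exists. Its optimality condition, with $v=d-d'$, gives
$$\big(\nabla\mathcal L(x,\lambda_k)+W_kd\big)^Tv\le0.\tag{3.10}$$
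We have $u+d=v+O(e^2)$. Expanding at $x^\infty$ and using the definition of $E_k$,
$$\nabla\mathcal L(x,\lambda_k)+W_kd=W_kv-E_ku+b+O(e^2),$$
where
$$b=\nabla\mathcal L(x^\infty,\lambda_k)-\rho_kAA^Tu.$$
The vector $b$ lies in the range of $A$, because $\nabla f(x^\infty)$ does and $\lambda_k$ vanishes outside $I$. Since $\lambda_k\in\Lambda_k$, we have $\|b\|\le r_k+Ce\le Ce^{3/4}$.

Both $d$ and $d'$ lie in the slab, so $\|A_k^Tv\|\le Ce^{7/4}$. Hence
$$\|\Pi v\|\le C\big(e^{7/4}+e\|v\|\big).\tag{3.11}$$
Using $b^Tv=b^T\Pi v$ and the uniform positive definiteness of $W_k$ in (3.10), we get
$$\|v\|^2\le C\big(\|E_ku\|+e^{7/4}\big)\|v\|+Ce^{5/2}.$$
Put $z=x+d-x^\infty=v+O(e^2)$. Since $E_k$ is bounded, the last inequality and (3.11) imply
$$\|z\|\le C\big(\|E_ku\|+e^{5/4}\big)\le Ce,\qquad\|\Pi z\|\le Ce^{7/4}.\tag{3.12}$$

In particular $\|d\|\le Ce\le r_k$ for large $k$. So $\hat x_k$ is formed, and it is feasible by Lemma 3. The number $\ell=\max\{\|d\|,\|p\|\}$ is of exact order $e$, and $\|\tilde d\|\le Ce^{3/2}$. This proves the first estimate.

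For the second estimate we compare $\tilde d$ with
$$g'=-\Pi z+\zeta w,\qquad\zeta=K'\big(\|z\|^2+e^\nu\big).$$
For $i\in I$ we have $c_i(x+d)=\nabla c_i(x^\infty)^T\Pi z+O(\|z\|^2)$. By (3.2) and (3.12),
$$c_i(x+d)+\nabla c_i(x)^Tg'\le C\big(\|z\|^2+e^{11/4}\big)-\zeta\le-\ell^\nu$$
for a sufficiently large constant $K'$. The constraints outside $I$ are slack, and $\|g'\|=O(e^{7/4})=o(\ell^{3/2})$. Thus $g'$ is feasible for $LP(x,d)$, and so $\nabla f(x)^T\tilde d\le\nabla f(x)^Tg'$.

For both $g=\tilde d$ and $g=g'$ we have
$$f(x+d+g)=f(x+d)+\nabla f(x)^Tg+O(e^{5/2}).$$
Therefore $f(\hat x_k)\le f(x+d+g')+Ce^{5/2}$. Now $x+d+g'=x^\infty+(z-\Pi z)+\zeta w$, and $z-\Pi z$ is orthogonal to $\nabla f(x^\infty)$. It follows that $f(x+d+g')-f^\infty\le C(\|z\|^2+\zeta)$. The second estimate follows from (3.12) and $\nu<\frac52$.

q.e.d

It remains to show that $E_ku_k=o(e_k)$. The secant equation gives information along the steps, whereas $u_k$ is the unknown error. To pass from one to the other we need a bound on all future errors in terms of the present one.

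**Lemma 7** *With $q$ as in Lemma 4, we have $e_j\le Cq^{j-k}e_k$ for all large $k$ and all $j\ge k$.*

**Proof** All late iterations are f-type. We show that $\phi(x_{k+1})\le Ce_k^2$ in each of three cases.

*Case 1: $x_{k+1}=\hat x_k$.* The bound follows from Lemma 6 and the boundedness of $E_k$.

*Case 2: Step 5 returns $\alpha_k=1$.* The new point is feasible. By (3.5) and Lemma 2(i),
$$\phi(x_{k+1})\le f(x_k)-f^\infty-\Delta l_k+Ce_k^2\le Ce_k^2.$$

*Case 3: Step 5 returns $\alpha_k<1$.* The point $x_k(1)$ is feasible and hence acceptable, so it must have failed (2.4). By (3.5), $(1-\sigma)\Delta l_k\le Ce_k^2$. Lemma 2(ii) then gives $\phi(x_{k+1})\le\phi(x_k)\le C\Delta l_k\le Ce_k^2$.

For $j>k$, Lemmas 1 and 4 now give
$$\tfrac12\kappa e_j^2\le\phi(x_j)\le Cq^{2(j-k-1)}e_k^2 .$$

q.e.d

**Lemma 8** *We have $\sum_k\big(\|E_ku_k\|/e_k\big)^2<\infty$.*

**Proof** Since $u_{j+1}=u_j+s_j$,
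$$E_ju_j-E_{j+1}u_{j+1}=(E_j-E_{j+1})u_j-E_{j+1}s_j.$$
By (3.8) and Lemma 7, for large $j$ the right side has norm at most $C\omega_je_j$, where
$$\omega_j=\|E_{j+1}-E_j\|+e_j.$$
The sequence $\omega_j$ is square summable by Lemmas 4 and 5. As $E_ju_j\to0$, we may sum over $j\ge k$ and apply Lemma 7 again:
$$\frac{\|E_ku_k\|}{e_k}\le C\sum_{j\ge k}q^{j-k}\omega_j.$$
By the Cauchy–Schwarz inequality, the square of the last sum is at most $(1-q)^{-1}\sum_{j\ge k}q^{j-k}\omega_j^2$. Summing this over $k$ gives at most $(1-q)^{-2}\sum_j\omega_j^2<\infty$.

q.e.d

We can now prove the two main results. The first shows that the Maratos effect does not persist, and the second gives the rate.

**Theorem 1** *Suppose that the standard assumptions hold at $x^\infty$. Let $W_0\succ0$, $\lambda_0\in\mathbb R^m$ and $\rho_0\ge0$ be arbitrary. Suppose that some iterate lies in the neighbourhood $\mathcal N^\infty$ of Lemma 4, as is the case if $x^\infty$ is an accumulation point. Then restoration is not invoked from that iterate on. Either the algorithm stops at $x^\infty$, or $x_k\to x^\infty$, the sequences $W_k$ and $W_k^{-1}$ are bounded, and*
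$$x_{k+1}=x_k+d_k+\tilde d_k\qquad\text{for all sufficiently large }k.$$

**Proof** By Lemmas 4 and 5, only the last assertion remains. For large $k$ the iteration is f-type, and $\hat x_k$ is acceptable by Lemma 6 and (F1). Lemmas 6, 8 and 2(ii) give
$$f(\hat x_k)\le f^\infty+o(e_k^2)\le f^\infty+o(\Delta l_k).\tag{3.13}$$

Suppose that (2.3) fails for infinitely many $k$. For large such $k$, Step 5 returns $\alpha_k\ge\eta_{k+1}=\eta$, and therefore
$$f(x_k)-f(x_{k+1})\ge\sigma\eta\Delta l_k.$$
Since $\phi(x_{k+1})\ge0$ and $h(x_{k+1})\le h(x_k)\le(\Delta l_k)^2$, we also have
$$f(x_{k+1})\ge f^\infty-\pi(\Delta l_k)^2.$$
As $\Delta l_k\to0$, these two inequalities and (3.13) give
$$f(x_k)-f(\hat x_k)\ge\big(\sigma\eta-o(1)\big)\Delta l_k.$$
Because $\eta_k=\eta$, condition (2.3) then holds for large such $k$, a contradiction.

q.e.d

**Theorem 2** *Under the hypotheses of Theorem 1, either the algorithm stops at $x^\infty$ or*
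$$\Gamma:=\sum_{k\ge0}\left(\frac{\|x_{k+1}-x^\infty\|}{\|x_k-x^\infty\|}\right)^2<\infty.$$
*In the latter case $x_k\to x^\infty$ one-step Q-superlinearly, and*
$$\|x_k-x^\infty\|\le\left(\frac\Gamma k\right)^{k/2}\|x_0-x^\infty\|,\qquad k\ge1.$$

**Proof** By Theorem 1 and Lemma 6, for large $k$,
$$\frac{e_{k+1}}{e_k}\le C\left(\frac{\|E_ku_k\|}{e_k}+e_k^{1/4}\right).$$
The first term is square summable by Lemma 8, and the second decays geometrically by Lemma 7. Hence $\Gamma<\infty$, and the ratios tend to zero. The final bound is the arithmetic–geometric mean inequality for the first $k$ squared ratios.

q.e.d

The bound has the form obtained for unconstrained quasi-Newton methods by Rodomanov and Nesterov [19]. Here $\Gamma$ depends on the run, and we give no a priori estimate of it. By Theorem 1, each late iteration needs one evaluation of the first derivatives, one of $f$ and two of $c$.

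Finally, the constraint qualification can be removed by the elastic mode, which Anitescu [3] uses for the same purpose. For $M>0$ consider

$$P_M\begin{cases}\underset{x,\theta}{\text{minimize}} & f(x)+M\theta\\ \text{subject to} & c_i(x)-\theta\le0,\quad i=1,\dots,m,\qquad-\theta\le0.\end{cases}$$

**Corollary 1** *Let $x^\infty$ be a KKT point of $P$ satisfying (A1), and suppose that SOSC holds for one Lagrange multiplier $\lambda^\circ$. No constraint qualification is assumed. If $M>\|\lambda^\circ\|_1$, then $P_M$ satisfies the standard assumptions at $(x^\infty,0)$. Hence the conclusions of Theorems 1 and 2 hold for the iterates $(x_k,\theta_k)$ of the algorithm applied to $P_M$, provided one of them is sufficiently close to $(x^\infty,0)$.*

**Proof** Assumption (A1) is inherited, and the direction $(0,1)$ verifies (A2). The vector $(\lambda^\circ,M-\|\lambda^\circ\|_1)$ is a Lagrange multiplier of $P_M$.

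Let $(v,\vartheta)$ be a critical direction of $P_M$. Then $\vartheta\ge0$ and $\nabla c_i(x^\infty)^Tv\le\vartheta$ for $i\in I$, so
$$0\ge\nabla f(x^\infty)^Tv+M\vartheta\ge\big(M-\|\lambda^\circ\|_1\big)\vartheta.$$
Thus $\vartheta=0$, and $v$ is a critical direction of $P$. The Lagrangian Hessian of $P_M$ has the quadratic form $v^TH(\lambda^\circ)v$. So SOSC holds for $P_M$, and (A3) and (A4) follow.

q.e.d

The corollary covers equality constraints. Write each as two opposite inequalities, and split its multiplier into positive and negative parts. This preserves the critical cone, the Lagrangian Hessian and the $\ell_1$ norm of the multiplier.

## 4 Conclusion

We have given a filter line search method whose BFGS matrices provably deliver one-step Q-superlinear convergence. It suffices that an accumulation point satisfy MFCQ and SOSC for one multiplier, with Lipschitz second derivatives nearby. The assumptions on the matrices made in [7] are replaced by a joint least change update of the matrix, the multiplier and the augmentation parameter. The cost is four convex subproblems in each late iteration, and we have not tested the method numerically.

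Two questions remain. First, Corollary 1 needs a sufficiently large elastic weight, and its Q-rate concerns the pair $(x_k,\theta_k)$. A direct treatment of problems without MFCQ would be preferable.

Second, (A4) does not follow from MFCQ and quadratic growth, as the example of Anitescu [1] shows. Superlinear convergence is known in that generality with second derivatives and quadratically constrained subproblems [2]. Our argument needs the positive definite matrix (3.1), so extending it to those problems would require a different secant equation or a different analysis.
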